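# A Short Proof of the Equivalence of Conditional Predictive and Conditional p-values

Claude

*Autonomous unpublished manuscript*

**Summary.** Robert and Rousseau (2003) calibrate a goodness of fit statistic by its predictive distribution given the maximum likelihood estimator. Their main theorem compares the resulting p-value with the frequentist conditional p-value. Outside an event of polynomially small probability, the difference is of order $n^{-1/2}$ up to logarithms, whatever the statistic and whether or not the model is true. We give a short proof of this theorem. The two conditional distributions are compared through their likelihood ratio, in which every function of the estimator cancels. One Taylor expansion and elementary tail bounds then suffice. No conditional density is computed, and under the null hypothesis the estimator need not have a density, let alone an Edgeworth expansion.

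*AMS classification.* Primary 62F05. Secondary 62F15, 62B05.

*Keywords:* asymptotic sufficiency, conditional predictive p-value, goodness of fit, misspecified model, total variation

## 1. Introduction

Suppose that an iid sample $X^n$ with density $f_0$ is used to check a model $\mathcal F=\{f_\theta,\ \theta\in\Theta\}$, $\Theta\subset\mathbb R^k$, and that large values of a statistic $H(X^n)$ speak against the model. If $\theta$ were known, the observed value could be calibrated by the conditional p-value
$$p_\theta(x^n)=P_\theta^n\big[H(Y^n)>H(x^n)\mid \hat\theta(Y^n)=\hat\theta(x^n)\big],$$
where $\hat\theta$ is the maximum likelihood estimator. Given a prior density $\pi$, one can instead average over the posterior distribution of $\theta$ based on $\hat\theta$ alone:
$$p_{cpred}(x^n)=\int_\Theta p_\theta(x^n)\,\pi\big(d\theta\mid\hat\theta(x^n)\big).\tag{1}$$

This is a conditional predictive p-value in the sense of Bayarri and Berger (2000). With another conditioning statistic, Robins, van der Vaart and Ventura (2000) showed that such p-values are asymptotically uniform when $H$ is asymptotically normal. Robert and Rousseau (2003) *[hereafter RR]* needed to handle a posterior expected distance to $\mathcal F$, for which no such limit is available. Their Theorem 4 therefore compares $p_{cpred}$ with $p_\theta$ for an arbitrary $H$.

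The proof in RR starts from the formula of Fraser and Reid (1995) for the conditional density on the surface $\{\hat\theta=t\}$. It expands ratios of such densities, together with their normalising surface integrals. The several resulting terms are controlled through an Edgeworth expansion of the density of $\hat\theta$ (Bhattacharya and Ghosh, 1978). Fraser and Rousseau (2008) later related Bayesian, ancillary and bootstrap p-values to a higher order, by means of third-order likelihood theory.

We work with unconditional quantities throughout. The likelihood ratio between the prior predictive distribution and $P_\theta^n$ is close to a function of $\hat\theta$, apart from a nonnegative remainder. Conditioning removes the function of $\hat\theta$, and Fubini's theorem bounds the mean of the remainder. The surface, its Jacobian and the normalising integrals never appear.

The underlying idea, also that of RR, is the asymptotic sufficiency of $\hat\theta$. Deriving it from a quadratic expansion of the log-likelihood goes back to Wald (1943) and Le Cam (1956); see Matsuda (1984) for the rate $n^{-1/2}$ and for the work of Pfanzagl, Michel and Suzuki. Those results bound an average error, whereas the theorem of RR is a tail bound, and we do not use them. Total variation bounds for tests that condition on a nearly sufficient statistic are also given by Barber and Janson (2022), for a randomly perturbed estimator, and by Bhaduri *et al.* (2025), for posterior draws.

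Section 2 contains the comparison inequality and the regularity conditions. Section 3 proves the theorem and derives the level and the consistency of the test. A routine tail bound and the corollary are proved in the appendices.

## 2. Comparison of conditional distributions

### 2.1. Representation of the two p-values

The densities $f_\theta$ are positive on a common subset of a Euclidean space, outside which they and $f_0$ vanish. Let $\theta^\perp$ be the unique minimiser of the Kullback–Leibler divergence from $f_0$ to $f_\theta$; it is the true parameter when $f_0\in\mathcal F$. Write $l_n$ for the log-likelihood and
$$P=P^n_{\theta^\perp},\qquad M=\int_\Theta P_\theta^n\,\pi(\theta)\,d\theta,\qquad w(\theta)=e^{l_n(\theta)-l_n(\theta^\perp)} .$$
An expectation $E$ without subscript is taken under $P$. The probability measures $M$ and $P$ are equivalent, with
$$L=\frac{dM}{dP}=\int_\Theta w(\theta)\pi(\theta)\,d\theta .$$

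Let $P^t$ and $M^t$ be the conditional distributions of the sample given $\hat\theta=t$, and put
$$\Delta(t)=\sup_A|M^t(A)-P^t(A)| .$$
For $t=\hat\theta(x^n)$, the tower property shows that (1) equals $M^t[H>H(x^n)]$. Hence, simultaneously for all statistics $H$,
$$|p_{cpred}-p_{\theta^\perp}|\le\Delta(\hat\theta).\tag{2}$$

We bound $\Delta$ by the following standard consequence of Bayes' formula.

**Lemma 1.** *Let $h$ be a positive measurable function and $W=L/h(\hat\theta)$. Then, almost surely,*
$$\Delta(\hat\theta)\le E\big[\,|W-1|\mid\hat\theta\,\big].$$

*Proof.* For almost every $t$, the density of $M^t$ with respect to $P^t$ is proportional to $L$. It is thus proportional to $W$, since $h(\hat\theta)$ is constant under $P^t$. With $a=M^t(A)$, this gives $\int W(\mathbb I_A-a)\,dP^t=0$, so that
$$M^t(A)-P^t(A)=\int (W-1)(\mathbb I_A-a)\,dP^t .$$
Finally, $|\mathbb I_A-a|\le1$. □

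### 2.2. Conditions on the model

We work in the usual regular setting. There is a closed ball $V\subset\Theta$ centred at $\theta^\perp$ on which $\pi$ is bounded above and away from zero, $\theta\mapsto\log f_\theta(x)$ is three times continuously differentiable, and the Fisher information satisfies
$$I(\theta)=E_\theta\big[D\log f_\theta\,(D\log f_\theta)^T\big]=-E_\theta\big[D^2\log f_\theta\big].$$
The matrix $I=I(\theta^\perp)$ is positive definite. The quantitative conditions are as follows, the third being needed only when $f_0\notin\mathcal F$.

**A1** The derivatives satisfy
$$\sup_{\theta\in V}E_\theta\Big[\,|D^2\log f_{\theta^\perp}(X)|^4+\sup_{s\in V}|D^3\log f_s(X)|^2\Big]<\infty .$$

**A2** For some $K>0$, with $\delta_n=K\log n/\sqrt n$,
$$\sup_{\theta\in\Theta}P_\theta^n\big[|\hat\theta-\theta|>\delta_n\big]=O(n^{-1-k/2}).$$

**A3** The variable $\sqrt n(\hat\theta-\theta^\perp)$ has densities $g_0$ under $P_0^n$, the law of the data, and $g$ under $P$. For some positive definite $\Sigma$,
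$$\|g_0-\varphi_\Sigma\|_\infty+\|g-\varphi_{I^{-1}}\|_\infty=O(n^{-1/2}),$$
where $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

We have written the conditions of RR in the form their proof requires, which is more explicit than their statement.

* **A1** corresponds to their (12) and (13). These are printed under $f_0$, with the supremum outside the expectation. Their Appendix D applies them under $P_\theta^n$, uniformly in $\theta$, to an event involving the supremum of the third derivative. **A1** spells out this use, and asks for two moments of the third derivative instead of four.
* **A2** is their (14) for the distributions of the model, with a single exponent. RR handle distant values of $\theta$ through a uniform Edgeworth expansion, their (25). Either assumption will do, as the remark after the proof shows.
* **A3** retains only the leading terms of two Edgeworth expansions. The one for $g_0$ is assumed in their theorem, and the one for $g$ is again their (25).

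We make no claim under the printed conditions alone, which do not suffice. For instance, they hold for $\mathcal N(\theta,1)$ with $\Theta=[0,1]$ and true value $0$ on the boundary. Take a uniform prior. Given $\hat\theta=0$, an event of probability $1/2$, the variable $\sqrt n\,\bar Y$ has a density on $z<0$ proportional to $\varphi(z)$ under $P$ and to $\Phi(z)-\Phi(z-\sqrt n)$ under $M$. The two p-values for $H=\bar Y$ then stay apart.

From now on $n$ is large, and $C$ is a constant that may change from line to line but depends on neither $n$ nor $H$. Define
$$N=\{\theta:|\theta-\theta^\perp|\le2\delta_n\},\qquad Z=n^{-1/2}\{D^2l_n(\theta^\perp)+nI\}.$$

**Lemma 2.** *Under **A1**, there is a constant $C_0$ such that the event*
$$G=\Big\{|Z|\le C_0\log n,\ \ \sup_{s\in V}|D^3l_n(s)|\le C_0\,n\Big\}$$
*satisfies $\sup_{\theta\in N}P_\theta^n(G^c)\le C/n$.*

This only concerns sums of independent variables, and is checked in Appendix A.

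## 3. Asymptotic behaviour of the test

### 3.1. Equivalence of the two p-values

**Theorem 1.** *Assume **A1** and **A2**. Then*
$$P^n_{\theta^\perp}\left[\Delta(\hat\theta)>\frac{C(\log n)^3}{\sqrt n}\right]\le \frac{C(\log n)^k}{\sqrt n}.\tag{3}$$
*If $f_0\notin\mathcal F$ and **A3** also holds, then, for any $\gamma\in(0,1)$ such that $\Sigma^{-1}-\gamma I$ is positive definite,*
$$P_0^n\left[\Delta(\hat\theta)>\frac{C(\log n)^3}{\sqrt n}\right]\le C\left(\frac{(\log n)^k}{\sqrt n}\right)^{\gamma}.\tag{4}$$
*By (2), both bounds hold with $|p_{cpred}-p_{\theta^\perp}|$ in place of $\Delta(\hat\theta)$, for every statistic $H$.*

These are the two assertions of Theorem 4 of RR. The first is (3), with $p=3$ and $p'=k$ in their notation. The second asks for a bound of order $(\log n)^{p'}(n^{-3c/2}+n^{-1/2})$ for some $c\in(0,1]$, and (4) gives it with $c=\gamma/3$. Their second threshold is printed with a factor $\sqrt n$, evidently for $1/\sqrt n$.

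To prove the theorem we choose $h$ in Lemma 1 to be the integral that defines $L$, restricted to $N$, with the log-likelihood replaced by its quadratic approximation.

*Proof.* Put
$$U=\sqrt n(\hat\theta-\theta^\perp),\quad u=\sqrt n(\theta-\theta^\perp),\quad q(v)=\tfrac12v^TIv,\quad B=\{|\hat\theta-\theta^\perp|\le\delta_n\},$$
and take
$$h(\hat\theta)=\int_N e^{q(U)-q(u-U)}\pi(\theta)\,d\theta .$$
On $B$, the set $N$ contains the ball $\{\theta:|u-U|\le1\}$, so that
$$h(\hat\theta)\ \ge\ \int_N e^{-q(u-U)}\pi(\theta)\,d\theta\ \ge\ n^{-k/2}/C .\tag{5}$$
Split $W=L/h(\hat\theta)$ as $W_1+W_2$, where
$$W_1=\frac{\mathbb I_G}{h(\hat\theta)}\int_N w(\theta)\pi(\theta)\,d\theta,\qquad W_2\ge0 .$$

*The term $W_1$ is close to one.* On $B\cap G$ we have $Dl_n(\hat\theta)=0$ and
$$|n^{-1}D^2l_n(s)+I|\le |Z|/\sqrt n+C|s-\theta^\perp|,\qquad s\in V .$$
Taylor's formula at $\hat\theta$ therefore gives, for $\theta\in N$,
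$$\big|l_n(\theta)-l_n(\hat\theta)+q(u-U)\big|\le \frac{C}{\sqrt n}\,|u-U|^2\big(|Z|+|U|+|u-U|\big).$$
Subtracting the case $\theta=\theta^\perp$, that is $u=0$, we get
$$w(\theta)=e^{q(U)-q(u-U)+r(\theta)},\qquad |r(\theta)|\le \frac{C(|Z|+|U|+|u-U|)^3}{\sqrt n}\le\frac{C(\log n)^3}{\sqrt n}.\tag{6}$$
By the choice of $h$, the variable $W_1$ is a weighted average of $e^{r(\theta)}$ over $N$. Hence
$$S:=|W_1-1|\,\mathbb I_{B\cap G}\le C(\log n)^3/\sqrt n .$$

*The term $W_2$ has a small mean.* For every event $A$ we have $E[w(\theta)\mathbb I_A]=P_\theta^n(A)$. Moreover, when $\theta\notin N$, the event $B$ implies $|\hat\theta-\theta|>\delta_n$. By (5), Fubini's theorem, Lemma 2 and **A2**,
$$\begin{aligned}E[W_2\mathbb I_B]&\le Cn^{k/2}\left\{\int_NP_\theta^n(G^c)\pi(\theta)\,d\theta+\int_{\Theta\setminus N}P^n_\theta(B)\pi(\theta)\,d\theta\right\}\\ &\le Cn^{k/2}\big\{\delta_n^k/n+n^{-1-k/2}\big\}\ \le\ C(\log n)^k/n .\end{aligned}\tag{7}$$
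Thus $\rho=\mathbb I_{G^c}+W_2\mathbb I_B$ satisfies $E\rho\le C(\log n)^k/n$.

*Proof of (3).* On $B$ we have $|W-1|\le S+\rho$. Since $B$ is determined by $\hat\theta$ and $\Delta\le1$, Lemma 1 yields
$$\Delta(\hat\theta)\le \mathbb I_{B^c}+E[S\mid\hat\theta]+E[\rho\mid\hat\theta].\tag{8}$$
The first term vanishes except with probability $P(B^c)\le C/n$. The second is always at most $C(\log n)^3/\sqrt n$. By Markov's inequality, the third exceeds $n^{-1/2}$ with probability at most $C(\log n)^k/\sqrt n$. This proves (3).

*Proof of (4).* The event in (3) depends only on $U$, so it is enough to compare the two laws of $U$. Let $\eta=(\log n)^k/\sqrt n$. On subsets of the ball $\{|u|\le K\log n\}$, by **A3**, each law differs from its Gaussian limit by at most $C\eta$. In particular $P_0^n[|U|>K\log n]\le C\eta$.

The choice of $\gamma$ ensures that $\varphi_\Sigma/\varphi_{I^{-1}}^\gamma$ belongs to $L^{1/(1-\gamma)}(\mathbb R^k)$. For a Borel set $A$, whose intersection with the ball is $A'$, Hölder's inequality then gives
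$$P_0^n[U\in A]\le\int_{A'}\varphi_\Sigma+C\eta\le C\Big(\int_{A'}\varphi_{I^{-1}}\Big)^\gamma+C\eta\le C\big(P[U\in A]+\eta\big)^\gamma .\tag{9}$$
Combined with (3), this is (4). □

*Remark.* Condition **A2** can be dropped from Theorem 1 if one grants, as RR do, their uniform Edgeworth expansion (25) of the density $g(t\mid\theta)$ of $\hat\theta$. We used **A2** in two places. The first is $P(B^c)$, for which the bound $C\eta$ suffices and follows from the expansion as in the proof of (4). The second is the integral over $\Theta\setminus N$ in (7).

For $|t-\theta^\perp|\le\delta_n$, the expansion gives $g(t\mid\theta)=O(n^{-1/2})$ when $\theta\notin N$, and $g(t\mid\theta)\ge n^{k/2}/C$ when $|\theta-t|\le n^{-1/2}$. Hence $\pi(\Theta\setminus N\mid\hat\theta=t)=O(n^{-1/2})$, and restricting the prior to $N$ moves $M^t$ by $O(n^{-1/2})$ in total variation. For the restricted prior the integral over $\Theta\setminus N$ is absent. The rest of the proof is unchanged, because the normalising constant of the prior cancels in $W$.

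### 3.2. Level and consistency

RR draw two conclusions from their theorem, and both follow from the same inequalities. For the first, we take expectations in (8), which avoids the logarithmic factors of (3).

**Corollary 1.** *Assume **A1** and **A2**.*

*(a) We have $E\Delta(\hat\theta)\le C/\sqrt n$. If $f_0\in\mathcal F$ and the conditional distribution of $H$ given $\hat\theta$ has no atoms, then*
$$\sup_{0\le\alpha\le1}\big|P_0^n[p_{cpred}\le\alpha]-\alpha\big|\le C/\sqrt n .$$

*(b) Let $f_0\notin\mathcal F$ and assume **A3**. If $P_0^n[H>d]\to1$ and $P^n_{\theta^\perp}[H>d]\to0$ for some $d$, then $p_{cpred}\to0$ in $P_0^n$-probability.*

The condition in (b) says that the statistic separates $f_0$ from $f_{\theta^\perp}$. It holds for any consistent estimator of the Hellinger distance to $\mathcal F$, when that distance is positive at $f_0$. Consistency of the particular statistic used by RR is a separate result, their Theorem 3, which plays no part in our proofs. The corollary is proved in Appendix B.

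## A. Proof of Lemma 2

Fix $\theta\in N$; all constants below are uniform in $\theta$. The variables $\sup_{s\in V}|D^3\log f_s(Y_i)|$ have bounded mean and variance under $P_\theta^n$. By Chebyshev's inequality, their sum exceeds $C_0n$ with probability at most $C/n$, once $C_0$ is large enough.

Now let $\xi$ be an entry of $D^2\log f_{\theta^\perp}$. The corresponding entry of $Z$ is $n^{-1/2}\sum_i\{\xi(Y_i)-E_{\theta^\perp}\xi\}$. By **A1**, the quantity $E_s|D\log f_s|^2=-\operatorname{tr}E_s[D^2\log f_s]$ is bounded on $V$. Integrating $Df_s=f_s\,D\log f_s$ along the segment from $\theta^\perp$ to $\theta$, and using the Cauchy–Schwarz inequality, we obtain
$$\sqrt n\,|E_\theta\xi-E_{\theta^\perp}\xi|\le2\sqrt n\,\delta_n\sup_{s\in V}E_s\big[|\xi|\,|D\log f_s|\big]\le C\log n .$$

It remains to treat the centred variables $\zeta_i=\pm\{\xi(Y_i)-E_\theta\xi\}$, for either choice of sign. We truncate them, as in Fuk and Nagaev (1971). Let $\zeta_i'=\min(\zeta_i/\sqrt n,1)$. Since $E_\theta\zeta_i'\le0$ and $e^x\le1+x+x^2$ for $x\le1$, we have $E_\theta e^{\zeta_i'}\le1+C/n$. Therefore
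$$P_\theta^n\Big[n^{-1/2}\sum_i\zeta_i>\log n\Big]\le nP_\theta[\zeta_1>\sqrt n]+P^n_\theta\Big[\sum_i\zeta_i'>\log n\Big]\le\frac{E_\theta\zeta_1^4}{n}+\frac{(1+C/n)^n}{n}\le\frac Cn .$$
A union bound over the signs and the entries completes the proof. □

## B. Proof of Corollary 1

(a) By (8), it suffices to show that $ES\le C/\sqrt n$. On $B\cap G$, the variable $W_1$ is the average of $e^{r}$ against a probability density in $u$ which, by (5), is at most $Ce^{-q(u-U)}$. Since $|r|\le1$, the first bound in (6) gives
$$S\le Cn^{-1/2}\big(1+|Z|^3+|U|^3\big)\mathbb I_{B\cap G}.$$
Under $P$, the matrix $Z$ is a normalised sum of centred iid terms with a fourth moment, so $E|Z|^3\le C$. For fixed $u$, we have $q(U)-q(u-U)=u^TIU-q(u)$. Then (6) and $Ew(\theta)=1$ imply
$$E\big[e^{u^TIU}\,\mathbb I_{B\cap G}\big]\le e^{q(u)+1}.$$
Letting $Iu$ run through the coordinate vectors and their opposites gives $E[|U|^3\mathbb I_{B\cap G}]\le C$. Hence $E\Delta(\hat\theta)\le C/\sqrt n$.

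If $H$ has no atoms under $P^t$, it has none under the equivalent measure $M^t$, and $p_{cpred}$ is exactly uniform under $M^t$. Thus $|P^t[p_{cpred}\le\alpha]-\alpha|\le\Delta(t)$, and we integrate over $t$.

(b) On the event $\{H(X^n)>d\}$,
$$p_{cpred}\le P^{\hat\theta}[H>d]+\Delta(\hat\theta).$$
The right-hand side is a function of $U$ whose mean under $P$ tends to zero. It therefore tends to zero in $P$-probability and, by (9), in $P_0^n$-probability. □
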